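# Sharp Suffix Lengths for Learning Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen proposed to learn a random regular graph from the endpoints of long random paths by grouping the paths according to their last $k$ edge labels. That algorithm takes $k=\Theta(\log n)$, and its guarantee rests on an unproved rank assumption. For fixed degree $s$ and uniformly random port labels, we determine up to an additive constant how small $k$ can be for any learner that uses only these suffix statistics. On random regular digraphs, the threshold for recovering all arcs is $2\log_s\log n-\log_s\log\log n$. The threshold for recovering almost all arcs is $\log_s\log n+\log_s\log\log n-\log_s\log\log\log n$, and below it only a vanishing fraction can be found. We also find the trade-off between these two points, and both thresholds for undirected graphs. The lower bounds allow exact statistics and unlimited computation. They are matched by a polynomial-time algorithm that needs no rank assumption. For random out-regular graphs, in contrast, exact recovery from suffix statistics requires $k=\Omega(\log n)$.

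## 1 Introduction

Learning a graph from walks on it is a problem common to graph exploration and automata learning. In the passive version studied by Chen [6], the $s$ arcs leaving each vertex carry the distinct labels $1,\dots,s$. An example consists of a long uniform label sequence and the name of the vertex where it ends. Extending an algorithm of Angluin and Chen [1], Chen estimates the distribution $p_y$ of the end vertex given that the path has suffix $y$, and then solves linear systems for the arcs. The guarantee assumes that the matrix $P_A$ with rows $p_y$ has full rank, and the required accuracy depends on its pseudoinverse. In [6], both are examined by experiment only.

The suffix length $k$ governs the cost of this approach. There are $s^k$ suffixes to examine, and an agent must remember $k$ labels. Since $P_A$ has rank at most $s^k$, the full-rank condition on $n$ vertices forces $k\ge\log_s n$. This paper asks how far $k$ can be reduced by any method that uses the same statistics. Table 1 gives our results for fixed $s$ and uniformly random port labels.

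| Model | Almost all arcs | All arcs |
|---|---|---|
| Regular digraph $\mathrm{RDG}(s)$, $s\ge2$ | $\log_s\log n+\log_s\log\log n-\log_s\log\log\log n$ | $2\log_s\log n-\log_s\log\log n$ |
| Regular undirected graph $\mathrm{RG}(s)$, $s\ge3$ | $\log_{s-1}\log n$ | $\log_{s-1}\log n+\log_s\log n-\log_s\log\log n$ |
| Out-regular $\mathrm{RMG}^+(s)$, $\mathrm{RSG}^+(s)$, $s\ge2$ (closed component) | not studied | at least $(1-o(1))\frac{\log n}{2s}$ |

Table 1: Suffix lengths. Each entry in the first two rows is necessary and sufficient up to an additive constant.

For the two regular models, the length used in [6] can thus be reduced exponentially, and we locate where the reduction must stop. Learning the last arcs takes about twice the length needed for most arcs, because of rare neighborhoods that hide what lies behind them. For the out-regular models, the logarithmic order cannot be reduced.

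### Related works

The closest works are [1] and [6], from which we take the model and the identity relating $p_{y\sigma}$ to $p_y$. Cheng [7] recently gave an unconditional polynomial-time learner for random binary automata from acceptance bits alone. It also uses suffix statistics, of logarithmic length. Sharan et al. [16] study the identification of hidden Markov models from windows of logarithmic length. Giapitzakis et al. [10] prove statistical query hardness for permutation semiautomata over large alphabets. To our knowledge, the optimal suffix length has not been determined for any model in Table 1.

Our question resembles shotgun assembly. Mossel and Ross [14] obtain lower bounds there from interchangeable local configurations and upper bounds from uniqueness of neighborhoods, and we follow this general plan. Sharp thresholds are known for random regular graphs [15] and for sparse Erdős–Rényi graphs [8], where rare neighborhoods are also decisive. Our learner does not see neighborhoods, but only the multiset of words that lead to each vertex. We also use the standard principle that a sparse solution is unique when there is no sparse kernel vector [9], and the description of word preimages by branching processes (see, for example, [5]).

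## 2 Suffix lengths on random regular graphs

Section 2.1 fixes the notation and Section 2.2 states the results. We then outline the lower bounds. Complete proofs are in the appendices.

### 2.1 Preliminaries

Let $V=\{1,\dots,n\}$ and $\Sigma=\{1,\dots,s\}$, with $s$ fixed. Logarithms without a base are natural. The positive constants $c$ and $K$ depend only on $s$ and may change between occurrences. *With high probability* means with probability $1-o(1)$ as $n\to\infty$.

An $\mathrm{RDG}(s)$, $s\ge2$, is a uniform digraph with all in-degrees and out-degrees $s$, with loops allowed and no parallel arcs. An $\mathrm{RG}(s)$, $s\ge3$, is a uniform simple $s$-regular graph, each of whose edges carries two opposite arcs. These are the *regular models*, and we put
$$b=s\ \text{ for }\mathrm{RDG}(s),\qquad b=s-1\ \text{ for }\mathrm{RG}(s).$$
In an $\mathrm{RMG}^+(s)$, $s\ge2$, each vertex has $s$ outgoing arcs with independent uniform heads. An $\mathrm{RSG}^+(s)$ is this graph conditioned to have no loops or parallel arcs.

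In every model, the *ports* of a vertex are a uniform bijection from $\Sigma$ to its outgoing arcs, chosen independently at each vertex. The pairing procedure of [6] produces this labeling. Write $u\cdot y$ for the vertex reached from $u$ along the word $y$.

Let $\phi$ be the stationary distribution. If it is not unique, take the time-averaged limit from a uniform start. Define
$$p_y(v)=\sum_{u:\,u\cdot y=v}\phi(u).$$
The *$k$-table* lists $p_y(v)$ for all $v\in V$ and $|y|\le k$. Two vertices are *twins* if their entries in the $k$-table agree for every word.

A *$k$-suffix learner* is any randomized map from the exact $k$-table to a digraph on $V$. On the regular models its output must have in-degrees at most $s$. It *finds* an arc of the target if that ordered pair is in its output, and otherwise *misses* it. Our lower bounds do not ask it to produce labels. As in [6], the vertices are named, since their names are what the examples report.

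On the regular models $\phi$ is uniform, so
$$p_y(v)=N_v(y)/n,\qquad N_v(y)=|\{u:u\cdot y=v\}|.$$
Counting walks gives
$$N_v(y\sigma)=\sum_{u:\,u\cdot\sigma=v}N_u(y),\qquad \sum_{\sigma\in\Sigma}N_v(\sigma y)=sN_v(y),\qquad \sum_{y\in\Sigma^k}N_v(y)=s^k.\tag{1}$$
The *profile* of $v$ is $(N_v(y))_{y\in\Sigma^k}$. By (1) it determines $N_v$ on shorter words, so twins are exactly the vertices with equal profiles.

### 2.2 The main theorem

Put
$$\kappa_{\rm all}=\log_b\log n+\log_s\log n-\log_s\log\log n,$$
$$\kappa_{\rm most}=\begin{cases}\log_s\log n+\log_s\log\log n-\log_s\log\log\log n&\text{for }\mathrm{RDG}(s),\\ \log_{s-1}\log n&\text{for }\mathrm{RG}(s).\end{cases}$$
Below, "the algorithm" is the $k$-suffix learner of Section 3.2. It outputs only true arcs, with their correct labels.

**Theorem 1** *Let $G$ be an $\mathrm{RDG}(s)$ with fixed $s\ge2$ or an $\mathrm{RG}(s)$ with fixed $s\ge3$, with uniformly random ports. There is a constant $C=C(s)$ such that, for any $k$-suffix learner, the following hold with high probability.*

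1. *If $k\le\kappa_{\rm most}-C$, the learner finds only $o(n)$ arcs.*
2. *If $k\ge\kappa_{\rm most}+C$, the algorithm misses only $o(n)$ arcs.*
3. *If $k\le\kappa_{\rm all}-C$, the learner misses more than $\sqrt n$ arcs.*
4. *If $k\ge\kappa_{\rm all}+C$, the algorithm recovers $G$ and all its labels.*

The next theorem gives the length needed to miss only about an $e^{-L}$ fraction of the arcs. For digraphs it covers the whole range between the two thresholds.

**Theorem 2** *Let $G$ be as in Theorem 1. Suppose $\log\log n\le L\le\log n$ for $\mathrm{RDG}(s)$, or $\sqrt{\log n}\le L\le\log n$ for $\mathrm{RG}(s)$, and put*
$$\kappa(L)=\log_bL+\log_s\frac{\log n}{\log L}.$$
*There is a constant $C=C(s)$ with the following properties.*

1. *If $k\le\kappa(L)-C$, any $k$-suffix learner misses more than $ne^{-L}$ arcs with high probability.*
2. *If $k\ge\kappa(L)+C$, the algorithm misses fewer than $ne^{-L}$ arcs with high probability.*

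Taking $L=\frac12\log n$ and $L=\log n$ gives parts 3 and 4 of Theorem 1. Taking $L=\log\log n$ gives part 2 for $\mathrm{RDG}(s)$. The remaining cases are proved in Appendices B.1 and C.3.

For the out-regular models, the target in [6] is the unique closed strongly connected component. We call it the *core*, and define it as the subgraph on the vertices reachable from every vertex.

**Theorem 3** *Fix $s\ge2$ and $0<\varepsilon<1$. Let $G$ be an $\mathrm{RMG}^+(s)$ or an $\mathrm{RSG}^+(s)$ with uniformly random ports. If $k\le(1-\varepsilon)\frac{\log n}{2s}$, any $k$-suffix learner outputs the core of $G$ with probability $o(1)$.*

### 2.3 Lower bounds on RDG(s) and RG(s)

Exchanging the names of twins leaves the table unchanged. Hence a learner can find almost none of the arcs entering a large class of twins. We produce large classes by showing that many vertices share few possible profiles.

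In a digraph, a typical profile is supported on only $O(s^k/k)$ words. Typical profiles therefore take $\exp(O(s^k\log k/k))$ values. Comparing this number with $n$ gives $\kappa_{\rm most}$. For undirected graphs the corresponding count is $\exp(O(b^k))$.

The larger threshold comes from *funnels*. These are vertices $v$ such that port 1 points toward $v$ at every vertex within $i$ steps of it. Their density is $\exp(-O(b^i))$. At length $k=i+j$, their profiles take only $\exp(O(is^j))$ values. Choosing $b^i$ to be a small multiple of $L$, and $is^j$ a small multiple of $\log n$, gives $\kappa(L)$. The details are in Appendix B.

### 2.4 Lower bound on RMG⁺(s) and RSG⁺(s)

When in-degrees vary, one vertex can start two long paths whose vertices all have in-degree one. If the labels of the paths agree after the first step, their ends are twins. Appendix D shows that the core contains many such pairs of logarithmic length.

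## 3 Reconstructing random regular graphs from short suffixes

### 3.1 Preliminaries

An example is a pair $(x,v_0\cdot x)$ with $x$ uniform in $\Sigma^t$. A statistical query returns the probability of an event about the example within an additive tolerance $\tau$. As in [6], a query may be conditioned on a suffix of $x$.

Let $\Delta$ be the total variation distance between $\phi$ and the law of the walk after $t-k$ steps. Given any suffix $y\in\Sigma^k$, the law of the end vertex is within $\Delta$ of $p_y$. If $\tau\ge\Delta$, the oracle can therefore answer every query about the last $k$ labels and the end vertex from the $k$-table. Our lower bounds then apply to all algorithms that make only such queries, however many they make.

Both regular models have total variation mixing time $O(\log n)$ with high probability [4, 12]. By submultiplicativity, $\Delta\le1/(8n)$ once $t-k\ge K\log^2n$. Since $np_y(v)$ is an integer, $ns^k$ conditional queries of tolerance $1/(4n)$ then give the exact table by rounding.

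### 3.2 The learning algorithm

For each $v\in V$ and $\sigma\in\Sigma$, list all sets $U\subseteq V$ with $|U|\le s$ such that
$$\sum_{u\in U}N_u(y)=N_v(y\sigma)\qquad\text{for all }y\in\Sigma^{k-1}.\tag{2}$$
If there is exactly one such set, output an arc with label $\sigma$ from each of its members to $v$. Otherwise output nothing for this pair, and say that the algorithm *fails at $v$*.

By (1), the true set $\{u:u\cdot\sigma=v\}$ satisfies (2), so every output is correct. Also by (1), increasing $k$ can only remove false solutions. The algorithm uses $O(n^{s+1}s^k)$ arithmetic operations.

A false solution gives a signed relation among at most $2s$ profiles. In Appendix C we find, for each candidate relation, a tree whose leaf labels enter the equations as independent binomial variables. The probability of the relation is then controlled by how widely the words of that tree are spread. Our estimate of the spread matches the counts in Section 2.3.

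**Corollary 1** *Let $G$ be as in Theorem 1 and let $t\ge K\log^2n$. With high probability, $G$ and its labels are recovered in polynomial time from $O(n\log^3n)$ conditional statistical queries of tolerance $1/(4n)$, or from $O(n\log^7n)$ examples.*

**Proof** Take $k=\lceil\kappa_{\rm all}+C\rceil$. Since $\log_bs<2$, we have $s^k=O(\log^3n)$, which proves the first claim.

Among $m$ examples, the number with suffix $y$ and end vertex $v$ is binomial. Its mean is at most $2m/n$ and lies within $m/(8ns^k)$ of $mN_v(y)/(ns^k)$. By Bernstein's inequality, it deviates from its mean by more than $m/(4ns^k)$ with probability at most $2\exp(-cm/(ns^{2k}))$. Thus $m=\lceil Kns^{2k}\log n\rceil$ examples give the whole table by rounding. ■

## 4 Discussion

For fixed degree and random ports, we have located the suffix lengths for partial and exact recovery of both regular models up to additive constants. The constants have not been optimized.

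Several questions remain. For $\mathrm{RG}(s)$, Theorem 2 leaves out the range $L<\sqrt{\log n}$. For the out-regular models we do not determine the best coefficient of $\log n$. Our lower bounds concern graphs with named vertices, and recovery up to isomorphism is a separate question. Finally, the search in (2) is polynomial only for fixed $s$, and it would be useful to have a faster decoder at the same lengths.

## Appendix A Three basic lemmas

Balls and distances are taken in the underlying undirected multigraph unless stated otherwise. In an $\mathrm{RDG}(s)$ each arc is its own edge, so loops and pairs of opposite arcs count as cycles. A ball of radius $r$ has at most $(2s)^{r+1}$ vertices. Put $R=\lfloor(\log\log n)^2\rfloor$. The first lemma is standard.

**Lemma 1** *In either regular model, with high probability: (a) every ball of radius $R$ contains at most one cycle; (b) all but $o(n)$ of these balls are trees.*

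**Proof** Each model is a pairing model conditioned on an event whose probability is bounded away from zero [3, 13], so it suffices to treat the pairing model. Exposing a ball in breadth-first order reveals at most $m=(2s)^{R+2}=n^{o(1)}$ pairs. Each leads to a previously seen vertex with conditional probability $O(m/n)$. This happens at least once with probability $O(m^2/n)$, and at least twice with probability $O(m^4/n^2)$. A union bound gives (a), and Markov's inequality gives (b). ■

Let $\Gamma$ be the group of permutations of $V$ that preserve every twin class. Let $B$ be the union of the twin classes of size at least $n^{1/8}$. Both are determined by the table.

**Lemma 2** *In all four models, the law of $G$ given its table is invariant under $\Gamma$. In the regular models, with high probability a $k$-suffix learner finds at most $n^{-1/16}|B|$ non-loop arcs with head in $B$.*

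**Proof** Renaming vertices preserves the law of $G$, and a member of $\Gamma$ permutes the graphs that have the given table. This proves the first claim.

Now condition on the table, and let $v\in B$ and $u\ne v$. For every twin $v'\ne u$ of $v$, the transposition of $v$ and $v'$ shows that $(u,v)$ and $(u,v')$ are equally likely to be arcs. Since $u$ has $s$ outgoing arcs, this probability is at most $s/(n^{1/8}-1)$. The learner proposes at most $s|B|$ arcs into $B$, and Markov's inequality finishes the proof. ■

Consider a complete $b$-ary tree of height $j$ whose edges have independent uniform labels in $\Sigma$. For $y\in\Sigma^j$, let $Z_j(y)$ be the number of leaves whose path to the root spells $y$. Put $\theta=j$ if $b=s$, and $\theta=1$ if $b=s-1$. Define
$$D_j=|\{y:Z_j(y)>0\}|,\qquad W=\{y:Z_j(y)\ge\theta\}.$$

**Lemma 3** *(a) If $b=s$, then $\Pr[D_j>Ks^j/j]\to0$ as $j\to\infty$.*

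*(b) Every word belongs to $W$ with the same probability $q$. For large $j$,*
$$q\ge c/j\ \text{ if }b=s,\qquad q\ge\tfrac1s(b/s)^j\ \text{ if }b=s-1,\qquad \mathbf E|W|^2\le K(qs^j)^2.$$

**Proof** Reading $y$ backward from the root shows that $Z_j(y)$ is generation $j$ of a Galton–Watson process with offspring law $\mathrm{Bin}(b,1/s)$. Its law does not depend on $y$.

Suppose $b=s$. The process is critical, with offspring variance $\gamma=1-1/s$. The theorems of Kolmogorov and Yaglom [2, Section I.9] state that $j\Pr[Z_j>0]\to2/\gamma$, and that $Z_j/j$ given $Z_j>0$ converges in law to an exponential variable of mean $\gamma/2$. Hence $q\ge c/j$.

Cutting the tree at depth $\lceil j/2\rceil$ bounds $D_j$ by a sum of $s^{\lceil j/2\rceil}$ independent copies of $D_{\lfloor j/2\rfloor}$. This sum has mean $s^j\Pr[Z_{\lfloor j/2\rfloor}>0]=O(s^j/j)$. Each term is at most $s^{\lfloor j/2\rfloor}$, so the variance is at most $s^{3j/2}$. Chebyshev's inequality gives (a). We also get $\mathbf E|W|^2\le\mathbf ED_j^2=O(s^{2j}/j^2)$, as (b) requires.

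Suppose $b=s-1$. Grouping pairs of leaves by their lowest common ancestor gives
$$\mathbf EZ_j^2\le\sum_{a=0}^j(b/s)^{j+a}\le s(b/s)^j.$$
Therefore $q\ge(\mathbf EZ_j)^2/\mathbf EZ_j^2\ge(b/s)^j/s$. Finally, $|W|\le b^j\le s\cdot qs^j$. ■

## Appendix B Proof of the lower bounds in Theorems 1 and 2

A table determines all shorter tables, so in each case it suffices to treat the largest $k$. When counting profiles, we fix a graph satisfying Lemma 1 and use only the randomness of the ports.

### B.1 Typical vertices

**Proof of Theorem 1, part 1** Let $k=\lfloor\kappa_{\rm most}-C\rfloor$. We claim that, for large $C$, there is a fixed list of at most $\sqrt n$ vectors that with high probability contains the profiles of all but $o(n)$ vertices. By Lemma 1, we need only consider vertices whose radius-$R$ ball is a tree.

For $\mathrm{RG}(s)$, the profile is determined by the labels on the $O(b^k)$ arcs of the radius-$k$ ball. There are $\exp(O(b^k))$ labelings, and $b^k\le b^{-C}\log n$. The claim follows.

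For $\mathrm{RDG}(s)$, the profile has the law of $Z_k$. By Lemma 3(a) and Markov's inequality, with high probability all but $o(n)$ of the profiles have at most $D=\lfloor Ks^k/k\rfloor$ nonzero entries. A profile has $s^k$ nonnegative integer entries with sum $s^k$. The number of such vectors with at most $D$ nonzero entries is
$$\sum_{d=1}^D\binom{s^k}{d}\binom{s^k-1}{d-1}\le\left(\frac{es^k}{D}\right)^{2D}=\exp\left(O\left(\frac{s^k\log k}{k}\right)\right).$$
Since $k\sim\log_s\log n$, we have $s^k\log k/k=O(s^{-C}\log n)$. The claim follows again.

Among the vertices with a listed profile, at most $n^{1/2}n^{1/8}$ lie outside $B$. Hence $|V\setminus B|=o(n)$. There are $o(n)$ loops by Lemma 1(b). By Lemma 2, the learner finds at most $s|V\setminus B|+o(n)+n^{15/16}=o(n)$ arcs. ■

### B.2 Funnels

Let $i\ge1$, and suppose the radius-$i$ ball of $v$ is a tree. For $0\le a\le i$, let $S_a$ be the set of vertices whose shortest directed path to $v$ has length $a$. Then $|S_a|=sb^{a-1}$ for $a\ge1$. Call $v$ an *$i$-funnel* if $w\cdot1\in S_{a-1}$ for all $1\le a\le i$ and all $w\in S_a$.

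**Lemma 4** *For $k=i+j$, the profiles of $i$-funnels take at most $(6b^i)^{s^j}$ values.*

**Proof** Put $F_a(y)=\sum_{w\in S_a}N_w(y)$, so that $F_0=N_v$. Let $0\le a<i$. In the directed case, the arcs entering $S_a$ are exactly the port-1 arcs of $S_{a+1}$. In the undirected case there are also arcs from $S_{a-1}$. These are all the arcs of $v$ when $a=1$, and all the arcs of $S_{a-1}$ with label other than 1 when $a\ge2$. By (1),
$$F_a(y\sigma)=\mathbb 1\{\sigma=1\}F_{a+1}(y)+\beta_{a,\sigma}F_{a-1}(y).\tag{3}$$
Here $\beta_{a,\sigma}\in\{0,1\}$ depends only on the model, $a$ and $\sigma$, and the last term is absent for $a=0$.

We claim that the vector $(F_i(y))_{y\in\Sigma^j}$ determines $F_a(y)$ whenever $0\le a\le i$ and $|y|\le k-a$. For $a=i$, this follows from the second identity in (1). For $a<i$, use induction on $|y|$. The value at the empty word is $|S_a|$. If $|y\sigma|\le k-a$, both terms on the right of (3) are in the claimed range. In particular, this vector determines the profile of $v$.

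The vector has $s^j$ nonnegative integer entries with sum $|S_i|s^j$. Since $|S_i|+1\le2b^i$, the number of possibilities is at most
$$\binom{(|S_i|+1)s^j}{s^j}\le\big(e(|S_i|+1)\big)^{s^j}\le(6b^i)^{s^j}.\qquad■$$

**Proof of Theorem 2, part 1** Put $\alpha=1/(5s\log s)$, which is less than $1/6$, and let
$$i=\lfloor\log_b(\alpha L)\rfloor,\qquad j=\left\lfloor\log_s\frac{\alpha\log n}{\log L}\right\rfloor,\qquad k=i+j.$$
Then $k\ge\kappa(L)-C$ for a constant $C=C(s)$. By Lemma 4, the $i$-funnels have at most $L^{s^j}\le n^{1/4}$ different profiles.

A vertex whose radius-$i$ ball is a tree is an $i$-funnel with probability
$$s^{-(|S_1|+\dots+|S_i|)}\ge s^{-sb^i}\ge e^{-L/4}.$$
There are at least $n/2$ such vertices. We can greedily select at least $n/(2(2s)^{2i+1})=nL^{-O(1)}$ of them with disjoint radius-$i$ balls. The events that these are funnels are independent. For large $n$, the expected number of funnels among them is at least $8ne^{-L/2}\ge8\sqrt n$. Thus with high probability there are at least $4ne^{-L/2}$ funnels.

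At most $n^{1/4}n^{1/8}$ funnels lie outside $B$, so $|B|\ge3ne^{-L/2}$. Every vertex is the head of at least one non-loop arc. By Lemma 2, the learner misses at least $(1-n^{-1/16})|B|>ne^{-L}$ arcs. ■

## Appendix C Proof of the upper bounds in Theorems 1 and 2

### C.1 The spread of a random tree

The *spread* of a labeled complete $b$-ary tree of height $h$ is
$$H=\sum_{y\in\Sigma^h}\log(1+Z_h(y)).$$

**Lemma 5** *Let $h=i+j$ with $j$ sufficiently large, and put $M=b^i$. If $b=s$, assume also that $M\ge j$. For independent uniform labels, $\Pr[H<H_0]\le e^{-cM}$, where*
$$H_0=\begin{cases}c\,s^j\log M&\text{if }b=s,\\ c\,s^j\log(1+b^h/s^j)&\text{if }b=s-1.\end{cases}$$

**Proof** The $M$ subtrees rooted at depth $i$ give independent copies $W_1,\dots,W_M$ of the set $W$ in Lemma 3. Put $Q=\lceil Mq\rceil$. For $x\in\Sigma^j$, let $m_a(x)$ be the number of sets among $W_1,\dots,W_a$ that contain $x$. Define
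$$\Psi_a=\sum_{x\in\Sigma^j}\min\{Q,m_a(x)\},\qquad U_a=\{x:m_a(x)<Q\}.$$
Then $\Psi_a-\Psi_{a-1}=|W_a\cap U_{a-1}|$.

Call step $a$ *good* if $|U_{a-1}|<s^j/2$ or $\Psi_a-\Psi_{a-1}\ge qs^j/4$. Condition on the earlier sets. If $|U_{a-1}|\ge s^j/2$, the increment has mean at least $qs^j/2$ and second moment at most $K(qs^j)^2$. By the Paley–Zygmund inequality, every step is good with conditional probability at least $\rho=1/(16K)$. The number of good steps therefore dominates $\mathrm{Bin}(M,\rho)$. It is at least $\rho M/2$, except with probability at most $e^{-\rho M/8}$.

Assume this event occurs. If some $U_a$ has fewer than $s^j/2$ elements, then $\Psi_M\ge Qs^j/2$. Otherwise each good step contributes at least $qs^j/4$. In both cases $\Psi_M\ge\rho Mqs^j/8$.

At least $\theta m_M(x)$ leaves have a word that begins with $x$. The function $\log(1+\cdot)$ is subadditive and concave, so
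$$H\ge\sum_{x\in\Sigma^j}\log(1+\theta m_M(x))\ge\frac{\Psi_M}{Q}\log(1+\theta Q)\ge\frac\rho8\,s^j\,\frac{Mq}{Q}\log(1+\theta Q).$$

If $b=s$, then $Mq\ge cM/j\ge c$. Hence $Mq/Q$ is bounded away from zero and $\theta Q\ge cM$, which gives the result. If $b=s-1$, use the inequality $\frac{\xi}{\lceil\xi\rceil}\log(1+\lceil\xi\rceil)\ge\frac12\log(1+\xi)$ with $\xi=Mq\ge b^h/s^{j+1}$. In both cases constants can be moved out of the logarithm, since $\log(1+c\xi)\ge c\log(1+\xi)$ for $c\le1$. ■

### C.2 Excluding a relation

Fix a regular graph or digraph satisfying Lemma 1(a). An *in-tree* is a complete $b$-ary tree on distinct vertices, formed by arcs of $G$ directed toward its root. Its arcs have distinct tails, so their labels are independent and uniform. A vertex is the root of at most $s$ in-trees of a given height, since the only choice is which neighbor of the root to omit in the undirected case.

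**Lemma 6** *Let $u\in S\subseteq V$ with $|S|\le2s$, and let $\ell\ge4$ satisfy $2s(2\ell+1)\le R$. Write $d(x)$ for the directed distance from $x$ to $S$. There is an in-tree $T$ of height $\ell-3$, with root $r$, such that:*

1. *$r$ is within distance $2s(2\ell+1)$ of $u$;*
2. *the vertices at depth $a$ in $T$ have $d=a+3$;*
3. *every walk of length $\ell$ from a leaf of $T$ to $S$ begins with the tree path to $r$.*

**Proof** Take the vertices with $d\le\ell$, together with all edges that carry an arc whose head has $d<\ell$. Let $J$ be the connected component of $u$ in this subgraph, ignoring directions, and put $m=|S\cap J|$. The graph $J$ is covered by $m$ of its own balls of radius $\ell$. A shortest path in $J$ has at most $2\ell+1$ vertices in each of them, so $J$ has diameter less than $2s(2\ell+1)$. By Lemma 1(a), $J$ has no more edges than vertices.

For each vertex $x$ of $J$ outside $S$, choose a *parent edge* that carries an arc from $x$ to a vertex with distance $d(x)-1$. These edges form a spanning forest of $J$ with $m$ roots. At most $m$ edges of $J$ remain, and we call them *extra*. They carry at most $m$ arcs in the directed case and at most $2m$ in the undirected case. In both cases they carry at most $(s-1)m$ arcs.

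Let $n_a$ be the number of vertices of $J$ with $d=a$, and let $e_a$ be the number of extra arcs entering them. A vertex with $d<\ell$ has all $s$ of its incoming arcs in $J$. Each lies on the parent edge of a child, on an extra edge, or (in the undirected case only) on the vertex's own parent edge. Hence $n_1\ge sm-e_0$, and $n_{a+1}\ge bn_a-e_a$ for $1\le a<\ell$. It follows that
$$n_3\ge b^2(sm-e_0-e_1-e_2)\ge4m.$$

At most $2m$ vertices are ends of extra edges. So there is a vertex $r$ with $d(r)=3$ such that neither $r$ nor any of its descendants is such an end. These vertices form an in-tree $T$ satisfying properties 1 and 2.

A walk of length $\ell$ from a leaf of $T$ to $S$ lowers $d$ at every step, so it uses edges of $J$. At a vertex of $T$, the only edge of $J$ that lowers $d$ is the parent edge. This proves property 3. ■

Call $z:V\to\{-1,0,1\}$ a *relation* if $\sum_uz(u)N_u(w)=0$ for all $w\in\Sigma^\ell$.

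**Lemma 7** *Let $z:V\to\{-1,0,1\}$ have support $S$, and let $T$ be as in Lemma 6. Let $T^\circ$ be $T$ without its leaves, an in-tree of height $h=\ell-4$. Given the ports of all vertices other than the leaves of $T$, the probability that $z$ is a relation is at most $\exp(-cH(T^\circ))$.*

**Proof** The equation for a word $w$ can be written as $\sum_{x\in V}z(x\cdot w)=0$.

If $x$ is not a leaf of $T$, its term is fixed by the conditioning. Indeed, the walk from $x$ is determined until it visits a leaf. If it does so, fewer than $\ell$ steps remain. It then ends outside $S$, and the term is zero.

Since $d(r)=3<\ell$, the conditioning also lets us fix a word $g\in\Sigma^3$ with $r\cdot g\in S$. Consider only the equations for $w=1yg$ with $y\in\Sigma^h$. By property 3 of Lemma 6, a leaf contributes $z(r\cdot g)=\pm1$ if its tree path spells $1y$, and contributes zero otherwise.

Thus the equation for $y$ prescribes how many leaves have label 1 on their tree arc, among the $bZ_h(y)$ leaves whose parent's path spells $y$. Here $Z_h$ counts words in $T^\circ$. These numbers have laws $\mathrm{Bin}(bZ_h(y),1/s)$. They are independent, because different words involve disjoint sets of leaves.

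For $N\ge1$, the largest atom of $\mathrm{Bin}(N,1/s)$ is at most $\min\{1-1/s,K/\sqrt N\}$. It is therefore at most $(1+N)^{-c}$ for all $N\ge0$. Multiplying over $y$ proves the lemma. ■

### C.3 Correctness of the algorithm

Let $i,j,M,H_0$ be as in Lemma 5. Put $h=i+j$, $\ell=h+4$ and $k=\ell+1$, and assume $k\le4\log\log n$. Lemma 6 then applies for large $n$. We first show that every vertex $v$ satisfies
$$\Pr[\text{the algorithm fails at }v]\le(\log n)^Ke^{-cM}+(2n+1)^{2s}e^{-cH_0},\tag{4}$$
where the probability is over the ports.

Suppose a set $U$ other than the true set $I$ satisfies (2). Summing over $y$ gives $|U|=|I|$, so $I\setminus U$ is nonempty. Hence $z=\mathbb 1_I-\mathbb 1_U$ is a relation whose support has at most $2s$ elements and contains an in-neighbor of $v$.

There are at most $(2n+1)^{2s}$ vectors with such a support. For each of them, choose an in-neighbor $u$ of $v$ in the support and a tree $T_z$ by Lemma 6. These choices do not depend on the ports.

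Every $T_z^\circ$ is rooted within distance $2s(2\ell+1)+1$ of $v$. So at most $s(2s)^{2s(2\ell+1)+2}\le(\log n)^K$ different trees occur. By Lemma 5, the first term of (4) bounds the probability that one of them has spread below $H_0$. By Lemma 7, for each $z$, the probability that $z$ is a relation and $H(T_z^\circ)\ge H_0$ is at most $e^{-cH_0}$. A union bound proves (4).

**Proof of Theorem 2, part 2** Let $A=A(s)\ge4$ be a large constant, and take
$$i=\lceil\log_b(AL)\rceil,\qquad j=\left\lceil\log_s\frac{A\log n}{\log L}\right\rceil.$$
Then $k=i+j+5\le\kappa(L)+C$ for a constant $C$. Since $\kappa(L)\le2\log_2\log n$, we have $j\le k\le4\log\log n\le M$ for large $n$. So (4) applies.

If $b=s$, then $H_0\ge cA\log n$ directly. If $b=s-1$, then $1-\log_sb\le1-\log_32<0.37$. Since $s^j\le sA\log n$ and $M\ge\sqrt{\log n}$, for large $n$ we get
$$\frac{b^h}{s^j}=\frac{M}{(s^j)^{1-\log_sb}}\ge\frac{M}{(\log n)^{0.4}}\ge M^{1/5}.$$
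Again $H_0\ge cA\log n$.

In (4) we now have $M\ge AL$ and $L\ge\log\log n$. For large $A$, the bound is at most $e^{-2L}+n^{-2}\le2e^{-2L}$. The expected number of missed arcs is therefore at most $2sne^{-2L}$. The probability of missing at least $ne^{-L}$ arcs is at most $2se^{-L}=o(1)$. Larger $k$ can only help. ■

**Proof of Theorem 1, part 2, for RG(s)** Take
$$h=\lceil\log_b(A\log n)\rceil,\qquad i=\lceil\log_b(A\log\log n)\rceil,\qquad j=h-i.$$
Then $k=h+5\le\kappa_{\rm most}+C\le4\log\log n$ for large $n$. The quantity $(s/b)^j$ is at least a fixed positive power of $\log n$, while $M=O(\log\log n)$. Hence $b^h/s^j=M(b/s)^j\le1$, and so $H_0\ge cb^h\ge cA\log n$.

For large $A$, the bound (4) is $o(1)$, uniformly in $v$. By Markov's inequality, the algorithm fails at only $o(n)$ vertices with high probability. ■

## Appendix D Proof of Theorem 3

An $\mathrm{RMG}^+(s)$ is simple with probability tending to $e^{-s(s+1)/2}>0$. It therefore suffices to treat $\mathrm{RMG}^+(s)$, with $k=\lfloor(1-\varepsilon)\log n/(2s)\rfloor$. We use Grusho's theorem [11]: for fixed $s\ge2$, with high probability there is a unique closed strongly connected component, and it has at least $0.79n$ vertices.

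Fix a set $V_0$ of $\lfloor n/\log^2n\rfloor$ vertices, and put $\lambda=2k+2$. A *fork* consists of a root $w\in V_0$ and $\lambda$ distinct vertices $a_0,\dots,a_k,a'_0,\dots,a'_k$ outside $V_0$, each of in-degree one, such that
$$w\cdot1=a_0,\qquad w\cdot2=a_0',\qquad a_i\cdot1=a_{i+1},\qquad a'_i\cdot1=a'_{i+1}\quad(0\le i<k).$$
A fork is determined by its root. The root is the first vertex of $V_0$ met when tracing arcs backward from any other vertex of the fork. Hence distinct forks are disjoint.

**There are many forks.** Let $X$ be their number, and put $\mu=|V_0|e^{-s\lambda}$. For large $n$ we have $\mu\ge n^{\varepsilon/2}$. For each fixed $r$, with $(x)_r$ denoting the falling factorial,
$$\mathbf E(X)_r=(|V_0|)_r\,(n-|V_0|)_{r\lambda}\,n^{-r\lambda}\left(1-\frac{r\lambda}n\right)^{sn-r\lambda}=(1+o(1))\mu^r.$$
By Chebyshev's inequality, $X\ge0.9\mu$ with high probability.

**Many forks lie in the core.** Let $Y$ count the forks whose root is outside the core. Condition on the presence of $r$ specified forks, and let $V'$ be $V$ without their non-root vertices. All unspecified arcs then have independent uniform heads in $V'$.

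Form a graph $G'$ on $V'$ by redirecting ports 1 and 2 of each of the $r$ roots to $a_k\cdot1$ and $a_k'\cdot1$. This graph is an $\mathrm{RMG}^+(s)$ on $V'$. Walks in $G'$ lift to walks in $G$, and every removed vertex can reach $V'$. So every vertex in the core of $G'$ is in the core of $G$.

By Grusho's theorem and symmetry, all $r$ roots lie outside the core of $G'$ with probability at most $0.21^r+o(1)$. Hence
$$\mathbf E(Y)_r\le(0.21^r+o(1))\mu^r,\qquad\Pr[Y\ge\mu/2]\le0.42^r+o(1).$$
As $r$ is arbitrary, $Y<\mu/2$ with high probability. The core is closed, so with high probability it contains at least $\mu/3$ whole forks.

**Forks prevent recovery.** In a fork, stationarity gives $\phi(a_i)=\phi(a_i')=\phi(w)s^{-i-1}$. For $|y|\le k$, both $p_y(a_k)$ and $p_y(a_k')$ equal $\phi(a_{k-|y|})$ if $y$ consists only of 1s, and both vanish otherwise. Thus $a_k$ and $a_k'$ are twins.

Exchange these two names in any subset of the forks in the core. Different subsets give different cores, since $(a_{k-1},a_k)$ remains an arc exactly when its fork is not in the subset. So with high probability the orbit of the core under $\Gamma$ has at least $2^{\mu/3}$ members. By Lemma 2, given the table and this orbit, the core is uniform on the orbit. The learner therefore succeeds with probability at most $2^{-\mu/3}+o(1)=o(1)$. ■
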